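\documentclass{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\E}{\mathbb{E}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\GFT}{\mathrm{GFT}}

\begin{document}

\title{Ex-Post Stability in Truthful Deficit-Free Double Auctions: a Tight $\Theta(k/n)$ Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Segal-Halevi, Hassidim and Aumann (2016) introduced SBBA, a truthful double auction whose traders keep, in expectation, $1-1/k$ of the optimal gain-from-trade when there are $k$ efficient deals. The same guarantee holds for every group of traders, relative to what the group could gain by trading alone. However, once SBBA's lottery is drawn, a buyer and a seller who could trade profitably may both be left with nothing.

We determine, up to a constant, how much of the group guarantee can be kept ex post. With $n$ single-unit buyers and $n$ single-unit sellers, no ex-post truthful, individually-rational and deficit-free mechanism guarantees a factor above $(4+o(1))k/n$ on all markets with at least $k$ efficient deals. This holds even if it may pay agents who do not trade. We give a deterministic prior-free mechanism with factor $(k-14)/(6n)$, and one with factor $(k-2\sqrt{k})/n$ when $k$ is known in advance. If truthfulness is required only in expectation, a factor of $1-2/k$ can be guaranteed ex post. All three mechanisms pay non-traders and are weakly budget-balanced.
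\end{abstract}

\section{Introduction}
Suppose a buyer with value $b$ and a seller with value $s<b$ meet after a double auction. On their own they could have shared a gain of $b-s$. If the auction gave the two of them much less, they have a reason to take their business elsewhere. Trading at a market-clearing price leaves no such pair, but it is not truthful. Truthful auctions avoid a deficit by giving up some efficient deals \cite{MS,McAfee}. In a large market this has little effect on the total gain. We ask what effect it must have on individual pairs.

There are $n$ buyers with values $b_1\ge\dots\ge b_n\ge0$ and $n$ sellers with values $0\le s_1\le\dots\le s_n$. Each seller owns one item, each buyer wants one, and the items are identical. The number of \emph{efficient deals} is the largest $k$ with $s_k\le b_k$ (zero if there is none), and $\OPT=\sum_{i\le k}(b_i-s_i)$. An outcome selects equally many buyers and sellers to trade and specifies payments. We write $u_i$ for the net gain of trader $i$.

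\begin{definition}
Let $\alpha\in[0,1]$. Buyer $i$ and seller $j$ form an \emph{$\alpha$-blocking pair} if $u_i+u_j<\alpha(b_i-s_j)$. An outcome is \emph{$\alpha$-stable} if all net gains are non-negative and there is no $\alpha$-blocking pair.
\end{definition}

The optimal trade inside any group consists of disjoint pairs. So an outcome is $\alpha$-stable exactly when \emph{every group} gets at least $\alpha$ times its own optimal gain-from-trade. This is the multiplicative approximate core of the market. For the group of all traders, it says that their combined gain, called the \emph{market-gain-from-trade} in \cite{SBBA}, is at least $\alpha\cdot\OPT$.

\subsection{The SBBA Mechanism}
One motivation for SBBA \cite{SBBA} is that traders who keep too little of the gain may move to a competing exchange. SBBA uses the single price $p=\min(b_k,s_{k+1})$, where $s_{n+1}=\infty$. If $s_{k+1}\le b_k$, it performs all $k$ efficient deals. Otherwise it drops buyer $k$, whose value is exactly $p$, and one of the $k$ cheapest sellers, drawn uniformly.

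Thus a buyer gains $(b-p)^+$, and a seller gains at least $(1-1/k)(p-s)^+$ in expectation. Adding the two shows that the \emph{expected} gains are $(1-1/k)$-stable. The realized gains can be very different.

\begin{example}\label{ex}
Let $k$ buyers have value $2$ and $k$ sellers have value $1$. The other buyers have value $0$ and the other sellers have value $5$. SBBA sets $p=2$ and performs $k-1$ deals. Whichever seller is drawn, he and the dropped buyer gain $0$, although they could gain $1$ together. So no outcome of the lottery is $\alpha$-stable for any $\alpha>0$, however large $k$ is. McAfee's mechanism \cite{McAfee} also leaves such a pair. \qed
\end{example}

The defect cannot be repaired without paying non-traders. If they get nothing, then any positive stability factor forces everybody to trade whenever all buyers' values exceed all sellers' values. In Example~\ref{ex} with $k=n$, truthfulness then makes each buyer pay at most $1$ and each seller receive at least $2$. This is the familiar deficit of efficient trade.

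Compensation, however, looks affordable. Only one deal is cancelled, and $k-1$ other deals can share the cost. One might therefore expect a factor of $1-O(1/k)$ to be attainable ex post.

\subsection{Our Results}
We show that it is not. Call a mechanism \emph{admissible} if it has the following properties for every realization of its random choices:
\begin{itemize}
\item \textbf{Truthfulness}: reporting the true value is a dominant strategy.
\item \textbf{Individual rationality}: a truthful trader has non-negative net gain.
\item \textbf{No deficit}: the auctioneer pays out no more than it collects.
\end{itemize}
An admissible mechanism may use personal prices, depend on the traders' names, pay non-traders and keep a surplus. We make the usual assumption that mechanisms are measurable.

Let $\alpha^*(n,\kappa)$ be the supremum of the factors $\alpha$ for which some admissible mechanism returns only $\alpha$-stable outcomes whenever $k\ge\kappa$. Our main result is that, for $2\le\kappa\le n$,
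\begin{equation}\label{main}
\frac{\kappa-2\sqrt\kappa}{n}\;\le\;\alpha^*(n,\kappa)\;\le\;\frac{4\kappa+O(\sqrt{\kappa\log\kappa})}{n}\,.
\end{equation}
So ex-post stability is governed by the \emph{fraction} of agents who trade, whereas SBBA's guarantee depends on their \emph{number}. For instance, on large markets in which at least $1\%$ of the agents should trade, the best factor lies between about $1\%$ and $4\%$, while SBBA's factor in expectation tends to $100\%$.

The authors of \cite{SBBA} ask whether a deterministic mechanism can have the properties of SBBA. Their question concerns the total gain, and we do not settle it. By \eqref{main}, any such mechanism must give up SBBA's guarantee to groups when $k$ is small relative to $n$.

After reviewing earlier work (Section~\ref{sec:related}), we prove the impossibility bound (Section~\ref{sec:bound}). We then give a deterministic mechanism that attains the order $k/n$ with no information about the values or about $k$ (Section~\ref{sec:window}). Section~\ref{sec:alt} proves the left side of \eqref{main}. It also shows that the factor rises to $1-2/k$ if truthfulness is required only in expectation. Hence truthfulness and stability can each be had ex post with loss $O(1/k)$, as long as the other is required only in expectation.

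\section{Related Work}\label{sec:related}
\subsection{Double auctions}
Myerson and Satterthwaite \cite{MS} showed that efficient bilateral trade generally needs a subsidy. McAfee \cite{McAfee} avoided the subsidy by cancelling at most one deal. SBBA \cite{SBBA} also removed the auctioneer's surplus, and Gonen and Segal-Halevi \cite{GS} extended it to markets with more than two sides. Babaioff et al.\ \cite{BCGZ} combined asymptotic efficiency with guarantees on the expected gain. These guarantees all concern the market as a whole.

The table compares stability factors. An asterisk marks a property that holds only in expectation over the mechanism's lottery.

\begin{center}
\small
\begin{tabular}{|l|c|c|c|}
\hline
\textbf{Mechanism} & \textbf{Truthful} & \textbf{Budget} & \textbf{Stability}\\
\hline\hline
VCG & Yes & Deficit & $1$\\ \hline
McAfee \cite{McAfee} & Yes & Surplus & $0$\\ \hline
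SBBA \cite{SBBA} & Yes & Balance & $(1-1/k)^*$; $0$ ex post\\ \hline\hline
Any (Theorem~\ref{thm:bound}) & Yes & No deficit & $\le(4+o(1))k/n$\\ \hline
Window (Theorem~\ref{thm:window}) & Yes & Surplus & $(k-14)/(6n)$\\ \hline
Known $k$ (Theorem~\ref{thm:quota}) & Yes & Surplus & $(k-2\sqrt k)/n$\\ \hline
Insured SBBA (Theorem~\ref{thm:insured}) & Yes$^*$ & Surplus & $1-2/k$\\ \hline
\end{tabular}
\end{center}

\subsection{Stability}
Shapley and Shubik \cite{SS} identified the core of an assignment market with its price equilibria. Multiplicative relaxations of the core were studied by Faigle and Kern \cite{FK}. Roth \cite{Roth} showed that exact stability conflicts with truthfulness in matching without money. Peivandi and Vohra \cite{PV} study a concern close to ours, the fragmentation of a centralized market into competing venues, in a Bayesian model.

The classical impossibility of efficient trade rules out $\alpha=1$, and rules out $\alpha>0$ if non-traders are not paid. Once they may be paid, we know of no earlier bound that separates $\alpha^*$ from $1$.

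\subsection{Redistribution, insurance and derandomization}
Rebates that do not depend on the recipient's report are the basic tool of redistribution mechanisms \cite{Cavallo,GC}. There they are used to increase the sum of the gains. We use them to protect every pair.

Dughmi and Peres \cite{DP} let the auctioneer insure agents against a mechanism's lottery. Applied directly to SBBA, this may cause a deficit in some realizations. Section~\ref{sec:insured} uses their idea with a different lottery, for which the premiums always cover the claim.

Replacing a lottery by a balanced ``hat-guessing'' rule is an idea of Aggarwal et al.\ \cite{AFGHIS}. The modular rule in Section~\ref{sec:names} adapts the card-trick strategy described by Kleber \cite{Kleber}.

\section{The Impossibility Bound}\label{sec:bound}
The following notation is used in the rest of the paper. Put all $2n$ traders in \emph{positions} $1,\dots,2n$ by increasing value. Break ties by placing sellers before buyers, and then by name. The lower half contains exactly $k$ sellers and the upper half exactly $k$ buyers. These are the \emph{efficient} traders.

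Let $p^-$ and $p^+$ be the values in positions $n$ and $n+1$, and let $g=p^+-p^-$. For a trader $i$, let $o^i_1\le\dots\le o^i_{2n-1}$ be the values of the others, and let $\theta_i=o^i_n$ be their median. Then $\theta_i=p^-$ if $i$ is in the upper half, and $\theta_i=p^+$ otherwise.

We use the standard characterization of truthfulness \cite{Myerson}. A deterministic mechanism is truthful iff, for every trader and fixed reports of the others:

(a) the decision whether he trades is monotone in his report (non-decreasing for a buyer, non-increasing for a seller);

(b) he receives an amount that does not depend on his report, and if he trades, he does so at the \emph{critical value} where the decision changes.

\begin{theorem}\label{thm:bound}
Let $1\le\kappa\le n$, and let $\mu>\kappa$ satisfy $(\mu-\kappa)^2\ge2\mu\ln(20\mu)$. If an admissible mechanism is $\alpha$-stable whenever $k\ge\kappa$, then $\alpha<4\mu/n$.
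\end{theorem}

One can always take $\mu=20\kappa$. For $\kappa\ge2$ one can take $\mu=\kappa+O(\sqrt{\kappa\log\kappa})$, which gives the right side of \eqref{main}.

The obstacle is that a non-trader's compensation cannot depend on his own report. It must also be paid when his value is far from the price, so the cost of compensation scales with $n$ while the revenue scales with $k$.

To make this precise, fix $0<\rho\le1/4$ and consider the \emph{uniform market}. All values are independent. Buyers' values are uniform on $[0,1]$ and sellers' values are uniform on $[1-2\rho,\,2-2\rho]$.

\begin{lemma}\label{lem:block}
Let $\alpha\ge4\rho$, and run an admissible mechanism on the uniform market. Let $B$ be the largest number of disjoint $\alpha$-blocking pairs made of efficient traders. Then $\E[B]\ge\E[kg]/(2\rho)$.
\end{lemma}

\begin{proof}
By conditioning on the random choices, we may assume that the mechanism is deterministic. Let $q$ be the number of deals it performs. Let $\GFT$ be the total value of the trading buyers minus that of the trading sellers.

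Let $r_i\ge0$ be the net gain that trader $i$ would have at the worst value in his range ($0$ for a buyer, $2-2\rho$ for a seller). It depends only on the others' values. Put $R=\sum_i\E[r_i]$.

\smallskip\noindent\textbf{The budget.}
Let $x_i(t)\in\{0,1\}$ indicate whether $i$ trades when reporting $t$. By (a) and (b), a buyer of value $b$ and a seller of value $s$ gain, respectively,
\[
r_i+\int_0^{b}x_i(t)\,dt
\qquad\text{and}\qquad
r_i+\int_{s}^{2-2\rho}x_i(t)\,dt .
\]
In particular, a non-trader gains exactly $r_i$. Changing the order of integration shows that the two integrals have expectations $\E[(1-b)x_i(b)]$ and $\E[(s-1+2\rho)x_i(s)]$. Since $(1-b)+(s-1+2\rho)=2\rho-(b-s)$, summing over the traders gives
\begin{equation}\label{env}
\textstyle\sum_i\E[u_i]=R+2\rho\,\E[q]-\E[\GFT].
\end{equation}
There is no deficit, so $\sum_iu_i\le\GFT\le\OPT$. Hence $R$ is finite and
\[
R+2\rho\,\E[q]\le2\,\E[\OPT].
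\]

Identity \eqref{env} holds also for VCG, which performs all efficient deals, charges buyers $p^-$ and pays sellers $p^+$. For VCG we have $R=0$, because the worst values never trade, and $\sum_iu_i=\OPT+kg$. Therefore $2\,\E[\OPT]=2\rho\,\E[k]-\E[kg]$. Substituting this in the previous inequality,
\begin{equation}\label{budget}
R+\E[kg]\le2\rho\,\E[k-q].
\end{equation}

\noindent\textbf{The cancelled deals.}
Call a buyer $i$ \emph{covered} if his value lies in $[\theta_i,\theta_i+2r_i/\alpha]$. Call a seller $j$ covered if his value lies in $[\theta_j-2r_j/\alpha,\theta_j]$. Each interval is determined by the other traders' values, and each value has density at most $1$. So the number $C$ of covered traders satisfies $\E[C]\le2R/\alpha$.

We claim that $k-q\le B+C$ always. Suppose $q<k$. Then there are $k-q$ disjoint pairs, each made of an efficient buyer $i$ and an efficient seller $j$ who do not trade. At most $B$ of these pairs are blocking.

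In any other pair $r_i+r_j\ge\alpha(b_i-s_j)$, so at least one of $2r_i/\alpha$ and $2r_j/\alpha$ is at least $b_i-s_j$. Moreover,
\[
s_j\le p^-=\theta_i\le\theta_j=p^+\le b_i .
\]
Hence at least one member of the pair is covered, which proves the claim.

Inserting the claim in \eqref{budget} gives
\[
R+\E[kg]\le2\rho\,\E[B]+\frac{4\rho}{\alpha}R\le2\rho\,\E[B]+R ,
\]
and the lemma follows. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:bound}]
Suppose $\alpha\ge4\mu/n$. Use the uniform market with $\rho=\mu/n\le1/4$, and let $P=\Pr[k<\kappa]$.

The number of buyers above $1-\rho$ and the number of sellers below $1-\rho$ are both binomial with mean $\mu$, and $k$ is at least the smaller of the two. By Chernoff's bound,
\[
P\le2e^{-(\mu-\kappa)^2/(2\mu)}\le\frac1{10\mu}\le\frac1{10}.
\]

If $g\le t$, then the trader $i$ in position $n+1$ has value in $[\theta_i,\theta_i+t]$. For each named trader this event has probability at most $t$, so $\Pr[g\le t]\le2nt$. Consequently,
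\[
\E[kg]\ge\kappa\int_0^\infty(1-P-2nt)^+\,dt=\frac{\kappa(1-P)^2}{4n}.
\]
Lemma~\ref{lem:block} now gives
\begin{equation}\label{pairs}
\E[B]\ge\frac{\kappa(1-P)^2}{8\mu}\ge\frac{0.81\,\kappa}{8\mu}>\frac{\kappa}{10\mu}.
\end{equation}
On the other hand, $B=0$ when $k\ge\kappa$, and $B\le k$ always. So $\E[B]\le\kappa P\le\kappa/(10\mu)$, a contradiction. \qed
\end{proof}

The proof uses the budget constraint only in expectation. So the theorem holds even for a mechanism that knows the distribution and has to break even only on average.

Also, \eqref{pairs} was derived without assuming stability, and $\kappa/\mu$ can be taken to tend to $1$ as $\mu\to\infty$. So on the uniform market, every admissible mechanism leaves on average at least $1/8-o(1)$ disjoint $4\rho$-blocking pairs.

\section{The Window Mechanism}\label{sec:window}
We now attain the order $k/n$ without knowing $k$. The plan is to open a spread between the buyers' and sellers' prices and to share the revenue among all $2n$ traders.

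The difficulty is that a rebate must be computed without its recipient's report, and a single report can change McAfee's spread $b_k-s_k$ by an arbitrary factor. We therefore take the spread from a fixed window of positions. Supply and demand at the two ends of the window need not match, and we correct the mismatch using the traders' names.

\subsection{Choose by names}\label{sec:names}
Let $T$ be a set of traders, numbered $1,\dots,|T|$ by name. Given $X\subseteq T$ of size $d$ and an integer $0\le m\le d$, we choose $m$ members of $X$ as follows.

Let $\sigma(X)$ be the sum of the numbers of the members of $X$. Let $e(j,X)$ count the members of $X$ whose number is smaller than $j$'s. Then $j\in X$ is \emph{chosen} iff
\[
\bigl(\sigma(X)-e(j,X)\bigr)\bmod d\;\in\;\{0,\dots,m-1\}.
\]
As $e(j,X)$ takes each of the values $0,\dots,d-1$ once, exactly $m$ members are chosen.

\begin{lemma}\label{lem:names}
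Let $Y\subseteq T$ have size $d-1$, let $0\le m\le d-2$, and let $M=|T\setminus Y|$. At most $(1-2/d)(M+2)$ traders $j\in T\setminus Y$ are chosen from their own set $Y\cup\{j\}$.
\end{lemma}

\begin{proof}
For $X=Y\cup\{j\}$, the quantity $\sigma(X)-e(j,X)$ equals $\sigma(Y)$ plus the rank of $j$ in $T\setminus Y$. As $j$ varies, it runs over $M$ consecutive integers. Write $M=ad+c$ with $0\le c<d$. The count is at most $a(d-2)+\min(c,d-2)$, and $\min(c,d-2)\le(1-2/d)(c+2)$. \qed
\end{proof}

\subsection{Determine the trade and the payments}
Assume $n\ge13$; otherwise the mechanism does nothing. The \emph{window} consists of the six positions $n-2,\dots,n+3$. Let $z_1\le\dots\le z_6$ be the values in it, and let $G=z_6-z_1$.

Call the sellers below the window \emph{low} and the buyers above it \emph{high}. Let $L$ and $H$ be their numbers, and let $N$ be the number of sellers in the window. Counting the sellers gives $L+N+(n-3-H)=n$, that is, $H-L=N-3$.

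In the \emph{basic rule}, all low sellers and all high buyers trade. The window supplies the difference:

\smallskip\noindent\textbf{Case 1}: $N>3$. Let $T$ be the sellers in positions at most $n+2$, and let $X$ be those of them in the window. Choose $N-3$ members of $X$ to sell.

\smallskip\noindent\textbf{Case 2}: $N<3$. Let $T$ be the buyers in positions at least $n-1$, and let $X$ be those of them in the window. Choose $3-N$ members of $X$ to buy.

\smallskip\noindent
In each case $X$ misses at most one window trader of the relevant side, so it is large enough. If $N=3$, nobody in the window trades.

The \emph{Window mechanism} follows the basic rule when $k\ge13$, and performs no deals otherwise. Every trader who trades does so at his critical value. In addition, every trader $i$, whether he trades or not, receives the rebate
\[
\frac{(k_i-13)^+}{6n}\cdot w_i,
\qquad\text{where } w_i=o^i_{n+2}-o^i_{n-2}.
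\]
Here $k_i\in\{k-1,k\}$ is the number of efficient deals in the market without $i$.

\subsection{Analysis}
\begin{theorem}\label{thm:window}
The Window mechanism is deterministic, prior-free and admissible. When $k\ge14$, its outcome is $\frac{k-14}{6n}$-stable, and its total gain-from-trade, including the auctioneer's surplus, is at least $(1-\frac3{k-2})\OPT$.
\end{theorem}

\begin{proof}
\textbf{Truthfulness and individual rationality.}
Consider a seller $j$ under the basic rule, and fix the order of the others. He sells in positions up to $n-3$, and does not sell in positions from $n+3$ on.

In each of the positions $n-2,\dots,n+2$, the window consists of $j$ and the same five other traders, with the same trader on top. So $N$ and the sets $T,X$ of Case~1 are the same in all five positions. Hence he sells either in all of them or in none. In the first case call him \emph{favored}.

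The rule is thus monotone for $j$. His critical value is $o^j_{n+2}$ if he is favored and $o^j_{n-3}$ otherwise. Buyers are symmetric.

The condition $k\ge13$ is preserved when a seller lowers his report or a buyer raises his. So imposing it keeps the rule monotone. A rebate is non-negative and does not depend on its recipient's report. Both properties follow.

\smallskip\noindent\textbf{Revenue.}
Consider first the basic rule. A low seller has $o^j_{n-3}=z_1$, and every trading seller has $o^j_{n+2}=z_6$. So a trading seller receives $z_6$ if favored and $z_1$ otherwise. Symmetrically, a trading buyer pays $z_1$ if favored and $z_6$ otherwise.

There are $\max(H,L)$ deals, and the $|H-L|$ window traders who trade are all favored. The revenue before rebates is therefore
\[
\bigl(\min(H,L)-F\bigr)\,G,
\]
where $F$ counts the favored low sellers and the favored high buyers. The window has three positions in each half, so $\min(H,L)\ge k-3$.

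To bound $F$, let $Y$ be the set of sellers in the four inner positions $n-1,\dots,n+2$, and let $y=|Y|$. Let $T$ be the set of sellers in positions at most $n+2$. Then $|T\setminus Y|\le k$.

Move a low seller $j$ to position $n-2$. This leaves $T$ unchanged and makes $X=Y\cup\{j\}$. The number $m$ of sellers to be chosen is now the same for every such $j$. It is at most $(y-1)^+$, since the new window has at most $y+2$ sellers.

So no low seller is favored if $y\le1$. If $y\ge2$, apply Lemma~\ref{lem:names} with $d=y+1$. In all cases at most $f(y)(k+2)$ low sellers are favored, where
\[
f(0)=f(1)=0,\qquad f(2)=\tfrac13,\qquad f(3)=\tfrac12,\qquad f(4)=\tfrac35 .
\]
Likewise, at most $f(4-y)(k+2)$ high buyers are favored. Since $f(y)+f(4-y)\le2/3$, the revenue of the basic rule is at least
\[
\Bigl(k-3-\tfrac23(k+2)\Bigr)G=\frac{k-13}{3}\,G .
\]

\noindent\textbf{No deficit.}
If $k<13$, no money changes hands. If $k\ge13$, the deals are those of the basic rule. The extra condition can only raise buyers' critical values and lower sellers' critical values, so the revenue bound remains valid.

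According to the position of $i$,
\begin{equation}\label{width}
w_i=\begin{cases}
z_6-z_2 & \text{in positions up to } n-2,\\
z_6-z_1 & \text{in positions } n-1,\dots,n+2,\\
z_5-z_1 & \text{in positions from } n+3 \text{ on}.
\end{cases}
\end{equation}
Thus $w_i\le G$, and the $2n$ rebates sum to at most $(k-13)G/3$.

\smallskip\noindent\textbf{Stability.}
Let $k\ge14$ and $\alpha=(k-14)/(6n)$. No single report can bring $k$ below $13$, so the prices are those of the basic rule. Each rebate is at least $\alpha w_i$.

Take a buyer $i$ and a seller $j$ with values $b>s$. Apart from their rebates, they gain at least $(b-z_6)^+$ and $(z_1-s)^+$. These amounts cover the length of the part of $[s,b]$ outside $[z_1,z_6]$.

If the part inside has positive length, then $b>z_1$ and $s<z_6$. So $i$ is in position at least $n-1$, and $j$ is in position at most $n+2$. By \eqref{width},
\[
w_i+w_j\ge(z_5-z_1)+(z_6-z_2)\ge G .
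\]
The two rebates therefore cover at least an $\alpha$ fraction of the inside part. Hence $u_i+u_j\ge\alpha(b-s)$.

\smallskip\noindent\textbf{Total gain.}
The allocation differs from the efficient one only in which three window traders end up with items. The loss is thus at most $3G$. Also $b_{k-2}\ge z_6$ and $s_{k-2}\le z_1$, so $\OPT\ge(k-2)G$. \qed
\end{proof}

\section{Alternatives}\label{sec:alt}
\subsection{A known lower bound on the number of deals}
If the auctioneer knows roughly how many deals to expect, it can fix a quota $q$ with $1\le q<n$ in advance. When $k>q$, the $q$ highest buyers buy for $b_{q+1}$ and the $q$ lowest sellers sell for $s_{q+1}$. Otherwise there are no deals.

To define the rebates, let $D(t)$ be the number of buyers with value at least $t$, and let $S(t)$ be the number of sellers with value at most $t$. A subscript $-i$ means that trader $i$ is not counted. For integers $a,c$, put $\varphi(a,c)=a/(a+c)$ if $a,c\ge1$, and $\varphi(a,c)=0$ otherwise. Buyer $i$ and seller $j$ receive, respectively,
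\[
\frac qn\int\varphi\bigl(D_{-i}(t)-q,\,S(t)-q\bigr)\,dt ,
\qquad
\frac qn\int\varphi\bigl(S_{-j}(t)-q,\,D(t)-q\bigr)\,dt .
\]

\begin{theorem}\label{thm:quota}
This mechanism is deterministic and admissible on all profiles. When $k>q$, it is $\frac qn\bigl(1-\frac1{k-q}\bigr)$-stable. Consequently $\alpha^*(n,\kappa)\ge(\kappa-2\sqrt\kappa)/n$.
\end{theorem}

\begin{proof}
In effect, each buyer is offered the $q$-th highest value of the other buyers as a price, provided that this price is at least $s_{q+1}$. Sellers are symmetric. Rebates are non-negative and do not depend on the recipient's report. This gives truthfulness and individual rationality.

Write $a=D(t)-q$ and $c=S(t)-q$. Both are positive exactly on $I=[s_{q+1},b_{q+1}]$, which is empty if $k\le q$. The function $\varphi$ is non-decreasing in its first argument. So a buyer's integrand is at most $\varphi(a,c)$ and a seller's is at most $\varphi(c,a)$. These two bounds sum to $1$ on $I$ and to $0$ elsewhere. The rebates therefore total at most $q|I|$, which is the revenue.

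Now let $k>q$, and take a buyer and a seller with values $b>s$. Their gains from trading cover the part of $[s,b]$ outside $I$. At a point $t\in[s,b]\cap I$, their integrands sum to
\[
\varphi(a-1,c)+\varphi(c-1,a)=1-\frac1{a+c-1}.
\]
Either $t\le b_k$ or $t\ge s_k$, so $\max(a,c)\ge k-q$. Thus $a+c-1\ge k-q$, which gives the stability factor.

The last claim is trivial for $\kappa\le4$. For $\kappa\ge5$, take $h=\lceil\sqrt\kappa\,\rceil$ and $q=\kappa-h$. Then $(\kappa-h)(1-1/h)=\kappa-(h-1)-\kappa/h\ge\kappa-2\sqrt\kappa$. \qed
\end{proof}

\subsection{Truthfulness in expectation}\label{sec:insured}
Now require only that a truthful report maximize a trader's expected gain over the lottery, for all reports of the others. The compensation of a dropped seller may then depend on his own report, so Lemma~\ref{lem:block} no longer applies.

\emph{Insured SBBA} uses SBBA's price $p=p^+$ and has two cases.

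\smallskip\noindent\textbf{Case 1}: position $n+1$ holds a seller. All $k$ efficient deals are performed at price $p$.

\smallskip\noindent\textbf{Case 2}: position $n+1$ holds a buyer. The other $k-1$ efficient buyers buy for $p$. Let $m=\lceil k/2\rceil$, and call the $m$ efficient sellers in the highest positions the \emph{pool}. One seller of the pool is dropped uniformly at random, and the other efficient sellers sell.

For an efficient seller $j$, put $\gamma_j=p-s_j$, and let $\tau$ be the largest $\gamma_j$ in the pool. In Case~2, seller $j$ receives $p$ if he sells and $\gamma_j$ if he is dropped. Either way he pays a premium of $\min(\gamma_j,\tau)/m$.

\begin{theorem}\label{thm:insured}
Insured SBBA is prior-free and truthful in expectation. In every realization it is individually rational, has no deficit and, when $k\ge2$, is $(1-2/k)$-stable.
\end{theorem}

\begin{proof}
A buyer $i$ trades iff his position is at least $n+2$, and he then pays $o^i_{n+1}$. This is a monotone rule with critical payments, so it is truthful for buyers.

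Fix a seller $j$ and the others' reports. As long as $j$ stays in the lower half, the price $p=\theta_j$, the number $k$ and the case do not change. In the upper half he gets nothing. So in Case~1 he faces a posted price.

In Case~2, let $\tau'$ be the $m$-th smallest $\gamma$ among the other efficient sellers, with $\tau'=\infty$ if $k=1$. Describe his report $s$ by $\gamma=\theta_j-s$. He is in the pool if $0<\gamma<\tau'$. If $\gamma>\tau'$, he is outside the pool and $\tau=\tau'$. So his net gain, measured by his report, is always
\[
U(\gamma)=\gamma^+-\min(\gamma^+,\tau')/m .
\]
This function is convex, with slopes $0$, $1-1/m$ and $1$. His probability $x(\gamma)$ of selling is a subgradient of $U$ at $\gamma$, including at ties. A seller of type $\gamma$ who reports $\gamma'$ therefore expects $U(\gamma')+x(\gamma')(\gamma-\gamma')\le U(\gamma)$.

In Case~2 the payments for the items cancel, and the dropped seller receives at most $\tau$. At least $k-m+1\ge m$ efficient sellers have $\gamma_j\ge\tau$, so the premiums total at least $\tau$. Hence there is no deficit.

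Finally, in every realization a buyer gains $(b-p)^+$ and a seller gains at least $(1-1/\lceil k/2\rceil)(p-s)^+$; if $k=0$, all gains are zero. Individual rationality and stability follow. \qed
\end{proof}

\section{Future Work}
1. For large $\kappa$, the leading constant in \eqref{main} lies between $1$ and $4$. What is its value? Theorem~\ref{thm:bound} says nothing when $\kappa\ge n/4$. In particular, can the stability factor tend to $1$ when only half of the agents trade?

2. The impossibility bound covers strongly-budget-balanced mechanisms, but our constructions may leave a surplus. Can an ex-post truthful mechanism attain stability $\Omega(k/n)$ with no surplus at all?

3. SBBA was also proposed for spatially-distributed markets. It remains to determine how the best stability factor depends on the transit network.

\end{document}
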